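\documentclass[twoside]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,sectsty,titlesec}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\def\tr{\operatorname{tr}}
\def\diag{\operatorname{diag}}
\def\P{\mathbb P}
\def\E{\mathbb E}
\def\R{\mathbb R}
\def\cP{\mathcal P}
\def\cQ{\mathcal Q}
\def\cL{\mathcal L}
\def\bD{\boldsymbol D}
\def\bU{\boldsymbol U}
\def\bZ{\boldsymbol Z}
\titlelabel{\thetitle.~}
\sectionfont{\normalsize\bfseries\centering}
\subsectionfont{\normalsize\bfseries\centering}

\begin{document}

\begin{center}
\textbf{\large FINITE-SAMPLE DISTANCE COVARIANCE TESTS\\[6pt]
FOR GENOME-WIDE ASSOCIATION STUDIES\\[6pt]
UNDER ARBITRARY VARIANCES AND HEAVY TAILS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

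\section*{ABSTRACT}
\begin{quotation}
The finite-sample null distribution of the generalized distance covariance between a SNP and a quantitative trait is known for Gaussian errors with a common variance. When the variance depends on the genotype, the resulting test can reject a true null hypothesis with probability close to one. In this paper, the same statistic is referred to a generalized $F$-distribution whose weights are the eigenvalues of a sandwich matrix. We prove that this test is valid in finite samples when each individual has an arbitrary Gaussian scale mixture as error distribution. No moments are required. If every genotype is observed at least ten times, the worst-case size is exactly $\alpha$ for all $\alpha\le10^{-3}$. The validity result is extended to nuisance covariates and to arbitrary covariances within families. Under homogeneous Gaussian errors and small effects, the ratio of the new p-value to the exact one tends to one. At sufficiently small levels, validity is also proved for any number of features, which covers multiallelic SNPs and sets of SNPs.
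\end{quotation}

\textbf{Keywords}: Genome-wide association studies; Distance covariance; Heteroscedasticity; Gaussian scale mixtures; Behrens--Fisher problem; Generalized $F$-distribution.

\section{INTRODUCTION}

A genome-wide association study (GWAS) compares a trait with several hundred thousand single-nucleotide polymorphisms (SNPs) and reports those with a p-value below a threshold such as $5\times10^{-8}$. So far out in the tail, limit theorems are unreliable and resampling is slow. One would like a p-value that is given by a formula and is valid at the actual sample size.

Edelmann, Castro-Prado and Goeman (2025), hereafter ECG, found such a formula for a family of generalized distance covariances that detect non-additive as well as additive effects. Their finite-sample theorem (Theorem 3.4, and Theorem 5.4 with covariates) assumes independent Gaussian errors with one common variance. None of this is implied by the null hypothesis of equal means. The spread of a trait may depend on the genotype (Yang et al., 2012), traits often have heavy tails, and cohorts contain relatives.

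In this work, we obtain a finite-sample theorem without these assumptions. The errors need only be conditionally Gaussian and independent between families, with covariances that are unknown and unrestricted. We keep the statistic of ECG and the type of reference distribution, but replace the pooled variance by a sandwich matrix. Some such change is unavoidable (Proposition \ref{prop:fail}). The resulting test is valid at all levels up to $10^{-3}$, and without covariates its size equals the nominal level (Theorems \ref{th:main} and \ref{th:cov}). In the model of ECG it is asymptotically equivalent to their test (Proposition \ref{prop:equiv}). Theorem \ref{th:rank} extends the validity to quadratic statistics of any rank.

The closest earlier results concern a single linear contrast. Hsu (1938) and Mickey and Brown (1966) bounded the two-sample Welch statistic for Gaussian samples by Student's distribution with the smaller degrees of freedom, and our choice of degrees of freedom imitates theirs. See Wang and Liu (2026) and Taraldsen (2026) for recent work on this problem, and Qiu and Zhang (2018) for a Wald statistic under proportional covariances. Bakirov and Sz\'ekely (2006) proved that the one-sample $t$-test is valid under arbitrary variances at levels up to $0.083$. Two-sample versions are due to Bakirov (1998), for very small levels, and to Ibragimov and M\"uller (2016), for up to $50$ observations per group. In regression, Hansen (2025) bounds the jackknife $t$-ratio by the Cauchy distribution, and P\"otscher and Preinerstorfer (2021) characterize when size-controlling critical values exist and compute them numerically. Xia et al.\ (2026) study the robustness of the $F$-test to non-normal errors. For distance covariance, Edelmann (2026) shows that calibration by estimated eigenvalues is asymptotically valid under independence. We know of no finite-sample guarantee for such a calibration under unrestricted variances.

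From Bakirov and Sz\'ekely we borrow the idea of writing a rejection probability as an integral of a determinant. With several estimated eigenvalues, however, the rejection event is no longer described by a quadratic form. We enclose it in the positivity set of a quadratic form that is selected by a fixed point argument, and we then have to control several positive eigenvalues at once.

Section \ref{sec:back} recalls the test of ECG. Section \ref{sec:main} states the main result, and Section \ref{sec:cov} adds covariates and relatives. Imputed data and multiallelic SNPs are treated in Section \ref{sec:prac}, and Section \ref{sec:disc} lists the limitations. All proofs are in Appendix \ref{app}.

\section{BACKGROUND}\label{sec:back}

\subsection{Generalized distance covariance for SNP data}

Let $X_i\in\{0,1,2\}$ be the genotype, $Y_i\in\R$ the trait, and $Z_i$ a vector of covariates, including an intercept, of individual $i\le n$. Genotypes and covariates are fixed unless stated otherwise. For $b\in[0,4]$, ECG use the premetric with $d_b(0,1)=d_b(1,2)=1$ and $d_b(0,2)=b$, which has the feature map
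\[
\Phi(x)=\Big(\sqrt{b/2}\,(x-1),\ \sqrt{(4-b)/2}\;1_{\{x=1\}}\Big)^t .
\]
Let $\bU$ and $\bZ$ have rows $\Phi(X_i)^t$ and $Z_i^t$, let $H_Z$ project onto the columns of $\bZ$, and let $u_i^t$ be the rows of $n^{-1/2}(I-H_Z)\bU$. The test statistic is
\begin{equation}\label{eq:T}
T=n\widehat{\mathcal V}_b^2=\Big|\sum_{i=1}^n u_iY_i\Big|^2 .
\end{equation}

\subsection{The test for homogeneous Gaussian errors}

Put $K_0=\sum_iu_iu_i^t$ and $N=n-\operatorname{rank}\bZ$, and let $n\widehat\sigma^2$ be the residual sum of squares of the regression on $\bZ$. ECG show that, for i.i.d.\ Gaussian errors, $T/\widehat\sigma^2$ has the null distribution of $n(\lambda_1Q_1^2+\lambda_2Q_2^2)/(Q_1^2+\dots+Q_N^2)$. Here $\lambda_1,\lambda_2$ are the eigenvalues of $K_0$, and the $Q_i$ are independent standard normal. In polar coordinates, their p-value is
\begin{equation}\label{eq:p0}
p_0=\E_\omega\Big(1-\frac{T}{n\widehat\sigma^2\,\omega^tK_0\omega}\Big)_+^{(N-2)/2},
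\end{equation}
with $\omega$ uniform on the unit circle. Equality of the variances is essential here.

\begin{proposition}\label{prop:fail}
Let $b\in[0,4]$ and $\alpha,\epsilon\in(0,1)$. There is a distribution of $(X,Y)$, with $Y$ centered Gaussian given $X$, such that for i.i.d.\ samples without covariates $\lim_n\P(p_0\le\alpha)>1-\epsilon$.
\end{proposition}

Moderate heteroscedasticity already matters. Take $b=4$, Hardy--Weinberg proportions with minor allele frequency $0.1$, and $\operatorname{Var}(Y|X)=1+X/2$. The limit law is inflated by the factor $15/11$, which turns the level $5\times10^{-8}$ into about $3\times10^{-6}$.

\section{TESTING THE ASSOCIATION OF A SINGLE SNP UNDER UNKNOWN ERROR DISTRIBUTIONS}\label{sec:main}

\subsection{The p-value}

Suppose first that the intercept is the only covariate. Let $n_j$ be the number of individuals with genotype $j$, let $s_j^2$ be the unbiased sample variance of their traits, and put $\bar\Phi=n^{-1}\sum_i\Phi(X_i)$. Define
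\[
\widehat K=\sum_{j=0}^2\frac{n_j}{n}\,s_j^2\,(\Phi(j)-\bar\Phi)(\Phi(j)-\bar\Phi)^t,\qquad \nu=\min_jn_j-1 .
\]
With $\widehat\lambda_1,\widehat\lambda_2$ the eigenvalues of $\widehat K$, the proposed p-value is
\begin{equation}\label{eq:p}
\widehat p=\P\Big(\frac{\sum_j\widehat\lambda_jQ_j^2}{\chi^2_\nu/\nu}\ge T\ \Big|\ \text{data}\Big),
\end{equation}
where the $Q_j$ and $\chi_\nu^2$ are independent of each other and of the data. We set $\widehat p=1$ if $T=0$.

\subsection{Worst-case finite sample distribution}

A \emph{Gaussian scale mixture} is the product of a standard normal variable and an independent nonnegative variable. The class contains the centered Laplace, logistic, Student and symmetric stable laws (see Andrews and Mallows, 1974). Write $q=q_{\nu,\alpha}$ for the upper $\alpha$-quantile of the $F(1,\nu)$ distribution. We use the condition
\begin{equation}\label{eq:cond}
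(3\nu-16)\,q_{\nu,\alpha}>24\,\nu .
\end{equation}
It holds whenever $\nu\ge9$ and $\alpha\le10^{-3}$, as is checked in Appendix \ref{app:two}.

\begin{theorem}\label{th:main}
Let $b\in[0,4]$ and $Y_i=\mu_{X_i}+\varepsilon_i$, where the $\varepsilon_i$ are independent Gaussian scale mixtures, not necessarily identically distributed. Assume \eqref{eq:cond}; it suffices that $\min_jn_j\ge10$ and $\alpha\le10^{-3}$. If $\mu_0=\mu_1=\mu_2$, then
\[
\P(\widehat p\le\alpha)\le\alpha .
\]
For $b\in(0,4)$, the supremum of the left side over all such error distributions equals $\alpha$, and the inequality fails if $\nu$ is replaced in \eqref{eq:p} by any larger number.
\end{theorem}

The errors may be Cauchy, and each individual may have a different scale. For $b\in\{0,4\}$ the statistic reduces to a linear contrast. The substance of the theorem is the range $0<b<4$, where two eigenvalues are estimated.

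\subsection{Computing \textit{p}-values}

In the notation of ECG, $\widehat p=1-G_{F(2\widehat\lambda_1,2\widehat\lambda_2;\nu)}(T)$. Their evaluation by the Appell series (Dunkl and Ramirez, 2001) therefore still applies. Polar coordinates, as in Craig (1991), give the alternative
\begin{equation}\label{eq:craig}
\widehat p=\frac2\pi\int_0^{\pi/2}\Big(1+\frac{T}{\nu(\widehat\lambda_1\cos^2\phi+\widehat\lambda_2\sin^2\phi)}\Big)^{-\nu/2}d\phi .
\end{equation}
Replacing values above $10^{-3}$ by $1$ yields a p-value that is valid at every level when $\nu\ge9$.

\section{ADJUSTING FOR NUISANCE COVARIATES AND RELATEDNESS}\label{sec:cov}

Partition the individuals into families $I_1,\dots,I_m$, which may be singletons. The null model is
\begin{equation}\label{eq:null}
Y_i=Z_i^t\beta_0+\varepsilon_i .
\end{equation}
We call the errors \emph{conditionally Gaussian} if, given some unobserved random element, the vectors $(\varepsilon_i)_{i\in I_f}$, $f=1,\dots,m$, are independent and centered Gaussian. Their covariance matrices are arbitrary.

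Let $\bD$ be a fixed matrix with rows $D_i^t$ whose column space contains that of $\bZ$. The default is $\bD=(\bZ,\bU)$. Let $\widehat\varepsilon_i$ be the least squares residuals on $\bD$, and put
\[
C_f=\sum_{i\in I_f}u_iD_i^t,\qquad \widehat W_f=\sum_{i\in I_f}u_i\widehat\varepsilon_i .
\]
Choose $\nu\in(0,\infty)$ and numbers $\ell_f\in[0,1/(\nu+1)]$, depending only on the design, such that
\begin{equation}\label{eq:lev}
\frac{(v^tC_f\beta)^2}{1-\ell_f}\le\ell_f\sum_{f'=1}^m\frac{(v^tC_{f'}\beta)^2}{1-\ell_{f'}}\qquad\text{for all }f\text{ and all vectors }v,\beta .
\end{equation}
A simple choice is $\ell_f=\ell$ and $\nu=1/\ell-1$, where $\ell$ is the largest leverage of the matrix with rows $\operatorname{vec}(C_f)^t$, provided $0<\ell<1$. Indeed, $(v^tC_f\beta)_f$ lies in the column space of that matrix. Define $\widehat p$ by \eqref{eq:p}, using the eigenvalues of
\begin{equation}\label{eq:K}
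\widehat K=\sum_{f=1}^m\frac{\widehat W_f\widehat W_f^t}{1-\ell_f}.
\end{equation}
This is a sandwich matrix (White, 1980; Liang and Zeger, 1986) with a leverage correction in the manner of MacKinnon and White (1985).

\begin{theorem}\label{th:cov}
Assume \eqref{eq:null} with conditionally Gaussian errors, and assume \eqref{eq:lev}. If \eqref{eq:cond} holds, in particular if $\nu\ge9$ and $\alpha\le10^{-3}$, then $\P(\widehat p\le\alpha)\le\alpha$.
\end{theorem}

In the model of ECG, the additional protection is asymptotically free, even for p-values that tend to zero.

\begin{proposition}\label{prop:equiv}
Let the families be singletons and the $(X_i,Z_i)$ be i.i.d.\ and bounded. Suppose that $(Z_1,\Phi(X_1))$ has a nonsingular second moment matrix. Let $Y_i=Z_i^t\beta_0+\mu_n(X_i)+\varepsilon_i$ with $\max_j|\mu_n(j)|=o(n^{-1/4})$. Suppose that the errors are i.i.d., independent of the design, with mean zero, positive variance and finite fourth moment. With the default $\bD$ and the simple choice of $\ell_f$, we have $\widehat p/p_0\to1$ in probability.
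\end{proposition}

In particular, the two tests have the same limiting power against the alternatives of order $n^{-1/2}$ in this model.

\section{PRACTICAL ASPECTS}\label{sec:prac}

\subsection{Imputed data and rare genotypes}

The proof of Theorem \ref{th:cov} uses nothing about $\bU$ except that it has two columns. It thus covers the interpolated features that ECG propose for imputed allele counts. It also allows rare homozygotes to be pooled with the heterozygotes, which raises $\nu$. To indicate the price of a small $\nu$, the value of $\sqrt q$ at $\alpha=5\times10^{-8}$ is about $5.90$ for $\nu=100$, $5.49$ for $\nu=1000$, and $5.45$ in the limit.

\subsection{Multiallelic SNPs and sets of SNPs}

Multiallelic SNPs require more than two features, as do kernel tests for sets of SNPs (Wu et al., 2011). Let $\bU$ be any fixed matrix with $r$ columns. Define $T$, $\widehat K$ and $\widehat p$ by \eqref{eq:T}, \eqref{eq:K} and \eqref{eq:p}, now with $r$ eigenvalues.

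\begin{theorem}\label{th:rank}
For every $r$ there are $\alpha_r>0$ and $\nu_r<\infty$, depending only on $r$, with the following property. Assume \eqref{eq:null} with conditionally Gaussian errors, and assume \eqref{eq:lev}. If $\nu\ge\nu_r$ and $\alpha\le\alpha_r$, then $\P(\widehat p\le\alpha)\le\alpha$.
\end{theorem}

The constants do not depend on the sample size, the features, the covariates or the error distributions.

\section{DISCUSSION}\label{sec:disc}

We have shown that the distance covariance test for a SNP retains a closed-form p-value with a finite-sample guarantee when equal variances, Gaussian tails and independence within families are all given up. The exact null distribution of ECG is replaced by a bound on the size, which is attained in the case without covariates.

Several limitations remain. We have not optimized condition \eqref{eq:cond}, and it does not reach the level $0.05$. The constants in Theorem \ref{th:rank} are not evaluated, and we do not know whether they can be taken independent of $r$. Finally, conditionally Gaussian errors are symmetric. Some restriction on their shape is needed, since no useful test of a mean is valid for all distributions (Bahadur and Savage, 1956), but skewed traits are not covered by our theorems.

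\section*{REFERENCES}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Andrews, D. F. and Mallows, C. L. (1974). Scale mixtures of normal distributions. \emph{J. R. Stat. Soc. B} 36, 99--102.

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.} 27, 1115--1122.

Bakirov, N. K. (1998). Nonhomogeneous samples in the Behrens--Fisher problem. \emph{J. Math. Sci.} 89, 1460--1467.

Bakirov, N. K. and Sz\'ekely, G. J. (2006). Student's $t$-test for Gaussian scale mixtures. \emph{J. Math. Sci.} 139, 6497--6505.

Craig, J. W. (1991). A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations. \emph{Proc. IEEE MILCOM}, 571--575.

Dunkl, C. F. and Ramirez, D. E. (2001). Computation of the generalized $F$ distribution. \emph{Aust. N. Z. J. Stat.} 43, 21--31.

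Edelmann, D. (2026). Approximating the null distribution of generalized distance covariance. arXiv:2608.23793.

Edelmann, D., Castro-Prado, F. and Goeman, J. J. (2025). A generalized distance covariance framework for genome-wide association studies. arXiv:2501.02403.

Hansen, B. E. (2025). Jackknife standard errors for clustered regression. \emph{Rev. Econ. Stud.}, forthcoming.

Hsu, P. L. (1938). Contribution to the theory of ``Student's'' $t$-test as applied to the problem of two samples. \emph{Statist. Res. Mem.} 2, 1--24.

Ibragimov, R. and M\"uller, U. K. (2016). Inference with few heterogeneous clusters. \emph{Rev. Econ. Stat.} 98, 83--96.

Liang, K.-Y. and Zeger, S. L. (1986). Longitudinal data analysis using generalized linear models. \emph{Biometrika} 73, 13--22.

MacKinnon, J. G. and White, H. (1985). Some heteroskedasticity-consistent covariance matrix estimators with improved finite sample properties. \emph{J. Econometrics} 29, 305--325.

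Mickey, M. R. and Brown, M. B. (1966). Bounds on the distribution functions of the Behrens--Fisher statistic. \emph{Ann. Math. Statist.} 37, 639--642.

P\"otscher, B. M. and Preinerstorfer, D. (2021). Valid heteroskedasticity robust testing. arXiv:2104.12597.

Qiu, Y. and Zhang, L. (2018). Finite-sample bounds for the multivariate Behrens--Fisher distribution with proportional covariances. arXiv:1712.10099.

Taraldsen, G. (2026). Validity of the Behrens--Fisher solution. arXiv:2611.06987.

Wang, X. and Liu, C. (2026). Revisiting the Behrens--Fisher problem: validity-first optimality. arXiv:2606.07847.

White, H. (1980). A heteroskedasticity-consistent covariance matrix estimator and a direct test for heteroskedasticity. \emph{Econometrica} 48, 817--838.

Wu, M. C. et al.\ (2011). Rare-variant association testing for sequencing data with the sequence kernel association test. \emph{Am. J. Hum. Genet.} 89, 82--93.

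Xia, L., Feng, O. Y., Feng, Y., Xu, M. and Samworth, R. J. (2026). Is the regression $F$-test doubly robust? arXiv:2609.39905.

Yang, J. et al.\ (2012). FTO genotype is associated with phenotypic variability of body mass index. \emph{Nature} 490, 267--272.
\par}

\appendix
\section{Proofs of the theoretical results}\label{app}

\subsection{Reduction to one Gaussian quadratic form}

This subsection applies to any number $r$ of features. Put
\[
V=\chi^2_\nu/\nu,\qquad R(x)=\frac{x}{1+x/\nu},
\]
and assume $R(q)\ge r+2$. The function $R$ is increasing, concave and smaller than $\nu$. For an $r\times r$ matrix $\Sigma\succeq0$, let
\[
\cP(\Sigma)=\E F(\omega^t\Sigma\omega),\qquad F(u)=\P(u\chi^2_r\ge V),
\]
where $\omega$ is uniform on the unit sphere. Then $\widehat p=\cP(\widehat K/T)$ when $T>0$. The density of the $F$-distribution gives $F'(u)\propto u^{\nu/2-1}(1+\nu u)^{-(\nu+r)/2}$, whence
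\begin{equation}\label{eq:elast}
\frac{uF''(u)}{F'(u)}=\frac12\Big\{\Big(1+\frac r\nu\Big)R(1/u)-r-2\Big\}.
\end{equation}
So $F$ is convex on $[0,1/q]$. Moreover, $\cP(\Sigma)\le\alpha$ implies $\lambda_{\max}(\Sigma)\le1/q$, as one sees by keeping only the largest eigenvalue.

For $\Sigma_0\succeq0$ with $\cP(\Sigma_0)=\alpha$, put
\[
G(\Sigma_0)=\frac{\E[F'(\omega^t\Sigma_0\omega)\,\omega\omega^t]}{\E[F'(\omega^t\Sigma_0\omega)\,\omega^t\Sigma_0\omega]} .
\]
This matrix is positive definite and continuous in $\Sigma_0$. The convex hull $\Gamma$ of all such matrices is therefore a compact set of positive definite matrices. Averaging the tangent inequality for $F$ over $\omega$ shows that
\begin{equation}\label{eq:support}
\cP(\Sigma)<\alpha\quad\Longrightarrow\quad\tr(G\Sigma)<1\ \text{ for all }G\in\Gamma .
\end{equation}

By conditioning, we may assume that the vectors $W_f=\sum_{i\in I_f}u_i\varepsilon_i$ are independent $\mathcal N(0,\Sigma_f)$. Under \eqref{eq:null} we have $T=|\sum_fW_f|^2$, and $\widehat W_f=W_f-C_f\widetilde\beta$ for a random vector $\widetilde\beta$ that does not depend on $f$. By \eqref{eq:support}, $\widehat p<\alpha$ implies $\cQ_G>0$ for all $G\in\Gamma$, where
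\[
\cQ_G=\Big|\sum_fW_f\Big|^2-\min_\beta\sum_f\frac{|G^{1/2}(W_f-C_f\beta)|^2}{1-\ell_f}.
\]
It suffices to prove the following claim:
\begin{equation}\label{eq:claim}
\text{if all }\Sigma_f\succ0,\text{ then }\P(\cQ_G>0)\le\alpha\text{ for some }G\in\Gamma .
\end{equation}
Indeed, $\{\cQ_G>0\text{ for all }G\in\Gamma\}$ is an open set of values of $(W_f)$. Passing to the limit from $\Sigma_f+\epsilon I$ then gives $\P(\widehat p<\alpha)\le\alpha$ for arbitrary $\Sigma_f$. Applying this at levels $\alpha'\downarrow\alpha$ gives $\P(\widehat p\le\alpha)\le\alpha$. The last step is allowed because \eqref{eq:cond} is an open condition and $\alpha_r$ may be decreased.

Write $W_f=\Sigma_f^{1/2}\zeta_f$ with $\zeta=(\zeta_f)$ standard normal, and let $P$ stack the matrices $\Sigma_f^{1/2}$. Let $S$ be block diagonal with blocks $(1-\ell_f)^{-1/2}G^{1/2}\Sigma_f^{1/2}$. Let $\Pi$ project onto the space of vectors $((1-\ell_f)^{-1/2}G^{1/2}C_f\beta)_f$. Then
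\[
\cQ_G=\zeta^tA\zeta,\qquad A=PP^t-B,\qquad B=S^t(I-\Pi)S .
\]
The matrix $A$ has at most $r$ positive eigenvalues. For $s>0$ put
\[
M(s)=sP^t(I+sB)^{-1}P,\qquad \Psi(s)=\log\det(I+sB),
\]
so that
\begin{equation}\label{eq:det}
\det(I-sA)=e^{\Psi(s)}\det(I-M(s)).
\end{equation}

\begin{lemma}\label{lem:df}
For all $s>0$, we have $s\Psi'(s)\ge R(\tr GM(s))$.
\end{lemma}

\begin{proof}
Summing \eqref{eq:lev} over the columns $v$ of $G^{1/2}$ shows that the diagonal blocks of $\Pi$ satisfy $\|\Pi_{ff}\|\le\ell_f$. Let $\Xi=sSS^t(I+sSS^t)^{-1}$, which is block diagonal, and put $y=\sum_f(1-\ell_f)\tr\Xi_{ff}$.

The nonzero eigenvalues of $B$ are those of the compression of $SS^t$ to the range of $I-\Pi$. Let $x_l$ be an orthonormal eigenbasis of this compression, with eigenvalues $\mu_l=x_l^tSS^tx_l$. Jensen's inequality gives
\[
s\Psi'(s)=\sum_l\frac{s\mu_l}{1+s\mu_l}\ge\sum_lx_l^t\Xi x_l=\tr(I-\Pi)\Xi\ge y .
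\]

Next, $P=S^tL$, where $L$ stacks the matrices $(1-\ell_f)^{1/2}G^{-1/2}$. With $\Theta=\Xi^{1/2}\Pi\Xi^{1/2}$, this gives
\[
M(s)=L^t(\Xi^{-1}-\Pi)^{-1}L=L^t\Xi^{1/2}(I-\Theta)^{-1}\Xi^{1/2}L .
\]
Hence $\tr GM(s)\le y/(1-\|\Theta\|)$. Also $\|\Theta\|\le\tr\Pi\Xi\le\sum_f\ell_f\tr\Xi_{ff}\le y/\nu$. Therefore $1/\tr GM(s)+1/\nu\ge1/y$, that is, $R(\tr GM(s))\le y$.
\end{proof}

The next lemma selects $G$.

\begin{lemma}\label{lem:fix}
Let $\theta\in(0,1]$. Either $\cQ_G\le0$ for some $G\in\Gamma$, or there is $G\in\Gamma$ for which the following holds after a common rescaling of the $\Sigma_f$ and a rotation of $\R^r$:
\[
M(1)=\Lambda=\diag(\lambda_1,\dots,\lambda_r),\qquad\theta=\lambda_1\ge\dots\ge\lambda_r>0,\qquad G=c\,\kappa\Lambda^{-1}.
\]
Here $c\ge\theta q$ solves $\cP(\Lambda/c)=\alpha$, and $\kappa$ is the diagonal matrix of trace one whose entries $\kappa_i$ are proportional to $\lambda_i\,\partial\cP(\Lambda/c)/\partial\lambda_i$.
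\end{lemma}

\begin{proof}
If $PP^t/\theta-B\preceq0$ for some $G$, then $\cQ_G\le0$. Otherwise let $1/s_G>0$ be the largest eigenvalue of this matrix. Then $M_G=M(s_G)$ is positive definite, has largest eigenvalue $\theta$, and is continuous in $G$. So is the unique $c_G$ with $\cP(M_G/c_G)=\alpha$. By Brouwer's theorem, the map $G\mapsto G(M_G/c_G)$ has a fixed point in $\Gamma$. Multiply all $\Sigma_f$ by $s_G$, which does not change the sign of $\cQ_G$, and diagonalize $M_G$. By symmetry, $G(\Lambda/c)$ is diagonal, and it has the stated form.
\end{proof}

From now on we work with this $G$. Put
\[
a=c/\nu,\qquad \psi(v)=(1+a/v)^{-\nu/2},\qquad \gamma=\frac{3c}{12+8a}\ge\frac{R(c)}4 .
\]
Let $\mu_l$ now run through all eigenvalues of $B$, and put $y_l=\mu_l/(1+\mu_l)$. Let $o_l^t$ be the rows of $(I+B)^{-1/2}P\Lambda^{-1/2}$ in an eigenbasis of $B$. Then $\sum_lo_lo_l^t=I$ and
\begin{equation}\label{eq:spec}
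\Lambda^{-1/2}M(s)\Lambda^{-1/2}=\sum_l\frac{o_lo_l^t}{1-(1-1/s)(1-y_l)} .
\end{equation}
The derivative of \eqref{eq:spec} at $s=1$ is $E=\sum_l(1-y_l)o_lo_l^t$, and $0\prec E\preceq I$. Define
\[
\eta=\exp\tr(\kappa\log E)\in(0,1].
\]
For the reference form $\sum_i\lambda_iQ_i^2-cV$, the analogues of $M(s)$ and $E$ are $s\Lambda$ and $I$. Thus $\eta$ measures the departure from that form. The next lemma shows that any departure increases $\Psi$.

\begin{lemma}\label{lem:gain}
For $s\ge1$ and $v=1-\eta(1-1/s)$, we have $\eta\le sv$ and
\[
e^{-\Psi(s)/2}\le\psi(v)\Big(\frac{\eta}{sv}\Big)^{\gamma}.
\]
\end{lemma}

\begin{proof}
Clearly $sv=s(1-\eta)+\eta\ge\eta$. By operator convexity of the inverse, \eqref{eq:spec} dominates $\{I-(1-1/s)E\}^{-1}$ for all $s>0$. Let $\epsilon_j$ be the eigenvalues of $E$, and let $\kappa_j'$ be the diagonal entries of $\kappa$ in a corresponding eigenbasis. Lemma \ref{lem:df} and the concavity of $R$ give $\Psi(s)\ge\sum_j\kappa_j'\Psi(s;\epsilon_j)$, where
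\[
\Psi(s;\epsilon)=\int_0^s\frac{c\,d\sigma}{\epsilon+(1+a-\epsilon)\sigma}
=\frac{c}{v_\epsilon+a}\,\vartheta\Big(\log\frac{s(v_\epsilon+a)}{\epsilon}\Big).
\]
Here $v_\epsilon=1-\epsilon(1-1/s)$, and $\vartheta(x)=x/(1-e^{-x})$ is convex.

The closed form shows that $\Psi(1;\epsilon)$ is convex in $\log\epsilon$. For $\sigma\ge1$ the integrand is increasing and convex in $\epsilon$, hence convex in $\log\epsilon$. So for $s\ge1$, Jensen's inequality gives $\Psi(s)\ge\Psi(s;\eta)$. The tangent to $\vartheta$ at $\log(1+a/v)$ now yields
\[
\Psi(s;\eta)\ge\nu\log(1+a/v)+\nu\Big\{1-\frac{\log(1+a/v)}{a/v}\Big\}\log\frac{sv}\eta .
\]
By the elementary inequality $\log(1+x)\le x(6+x)/(6+4x)$ for $x\ge0$, the coefficient of the last logarithm is at least $3c/(6v+4a)\ge2\gamma$.
\end{proof}

\subsection{Two features}\label{app:two}

Let $r=2$ and assume \eqref{eq:cond}, which implies $R(q)>4$. Take $\theta=1$ in Lemma \ref{lem:fix}, and write $\Lambda=\diag(1,\lambda)$ and $\delta=1-\lambda$. Since $c\ge q$, condition \eqref{eq:cond} gives $3c>24+16a$. Hence $\gamma>2$ and $c>8+4a$.

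We have $\psi(v)=F(v/c)$. On $(0,1]$, the function $\varrho(v)=v\psi'(v)/\psi(v)=R(c/v)/2$ is decreasing and larger than $2$. By \eqref{eq:elast}, $\psi'(v)/v$ is nondecreasing there, and in particular $\psi$ is convex.

Let $z$ have the arcsine law on $[0,1]$, and put $v_z=1-\delta z$. Then
\[
\alpha=\E\psi(v_z),\qquad \kappa_2=\frac{\lambda\,\E[z\psi'(v_z)]}{\E[v_z\psi'(v_z)]}\le\frac12 .
\]
The last inequality holds because $\E[(1-z-\lambda z)\psi'(v_z)]\ge\E[(1-2z)\psi'(v_z)]\ge0$, by the symmetry of $z$.

\begin{lemma}\label{lem:J}
Suppose $\lambda<1$. Let $h(y)=\psi(1-y)/\sqrt{1-y}$ on $[0,1)$ and $g(y)=\sqrt{(1-y)/(\delta-y)}$ on $[0,\delta)$, both extended by zero. Put
\[
J(\tau)=\frac1\pi\int_0^\infty\frac{h(y)\,g(\tau y)}{\sqrt y}\,dy .
\]
Then $J(\tau)\le\alpha\tau^{1/2}$ for $\tau\ge1$, and $J(\tau)\le\alpha\tau^{-3\kappa_2/2}$ for $0<\tau\le1$.
\end{lemma}

\begin{proof}
Note that $J(1)=\alpha$.

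\emph{The case $\tau\ge1$.} Using $1-\tau y\le1-y$ and substituting $y=\delta z/\tau$, we get $J(\tau)\le\tau^{-1/2}\E\psi(1-\delta z/\tau)$. On $[0,1]$, the function $x\mapsto\psi(1-\delta x)$ is a nonnegative constant plus a mixture of functions $(u-x)_+$. It therefore suffices to show that $\E(u-z/\tau)_+\le\tau\E(u-z)_+$ for $u>0$. This says that $u^{-2}\E(u-z)_+$ is nonincreasing in $u$. Its derivative is $u^{-3}\E[(2z-u)1_{\{z<u\}}]$. For $u\ge1$ this is nonpositive because $\E z=1/2$. For $u<1$ it is nonpositive because the arcsine density at any $x<u/2$ is at least the density at $u-x$.

\emph{The case $\tau\le1$.} The function $\Omega(x)=\int_0^xg$ is convex on $[0,\delta]$ and constant afterwards. Hence, for every $x>0$,
\[
\int_0^x\{g(\tau y)-g(y)\}\,dy=\frac{\Omega(\tau x)}\tau-\Omega(x)\le\frac{\Omega(\delta)}\delta\int_0^x1_{[\delta,\delta/\tau]}(y)\,dy .
\]
Since $h(y)/\sqrt y$ is nonincreasing, it is a mixture of indicators of intervals $[0,x]$, and we obtain
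\[
J(\tau)-\alpha\le\frac{\Omega(\delta)}{\pi\sqrt\delta}\int_1^{1/\tau}\frac{h(\delta u)}{\sqrt u}\,du
\le\frac{\Omega(\delta)h(\delta)}{\pi\sqrt\delta}\int_1^{1/\tau}u^{-e_0-1/2}\,du .
\]
Here $e_0=\delta\{\varrho(\lambda)-\frac12\}/\lambda$ is the value at $\delta$ of the nondecreasing function $-yh'(y)/h(y)$.

We bound the constant and the exponent in terms of $\kappa_2$. First,
\[
\Omega(\delta)=2\sqrt\delta\int_0^1\sqrt{\lambda+\delta u^2}\,du\le2\sqrt{\delta(\lambda+\delta/3)}\le2\sqrt{\delta\lambda}\,\Big(1+\frac\delta{4\lambda}\Big).
\]
Second, $\psi'(v_z)\ge\psi'(\lambda)v_z/\lambda$, $\E[zv_z]=(\lambda+\delta/4)/2$ and $\E[v_z\psi'(v_z)]\le\varrho(\lambda)\alpha$. These give
\begin{equation}\label{eq:kappa}
2\kappa_2\alpha\ge\psi(\lambda)\Big(1+\frac\delta{4\lambda}\Big).
\end{equation}
Hence $\Omega(\delta)h(\delta)/(\pi\sqrt\delta)\le4\kappa_2\alpha/\pi\le\frac32\kappa_2\alpha$. Moreover, \eqref{eq:kappa} and the monotonicity of $\psi'/\psi$ give
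\[
2\kappa_2\ge\psi(\lambda)/\psi(1)\ge e^{-\delta\varrho(\lambda)/\lambda}\ge1-2e_0 .
\]
So $-e_0-\frac12\le\frac32\kappa_2-1$, and therefore
\[
J(\tau)\le\alpha+\tfrac32\kappa_2\alpha\int_1^{1/\tau}u^{3\kappa_2/2-1}\,du=\alpha\tau^{-3\kappa_2/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:cov}]
We prove \eqref{eq:claim}. The largest eigenvalue of $A$ is $1$, with the same multiplicity as in $\Lambda$. Denote the negative eigenvalues of $A$ by $-\mu_l'$.

If $\lambda=1$, then $\P(\cQ_G>0)=\prod_l(1+\mu_l')^{-1/2}$. Dividing \eqref{eq:det} by $(1-s)^2$ and letting $s\to1$ gives $\prod_l(1+\mu_l')=e^{\Psi(1)}\det E$. Here $\kappa=I/2$, so $\det E=\eta^2$. Lemma \ref{lem:gain} bounds the probability by $\psi(1)\eta\le\psi(1)=\alpha$.

Now let $\lambda<1$, and let $t_0\in[0,1)$ be the positive part of the second largest eigenvalue of $A$. The variable $Q_1^2+t_0Q_2^2$ is the product of a $\chi^2_2$ variable and an independent arcsine variable $t$ on $[t_0,1]$. Hence $\P(\cQ_G>0)=\E\prod_l(1+\mu_l'/t)^{-1/2}$. By \eqref{eq:det}, this equals
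\begin{equation}\label{eq:int}
\frac1\pi\int_{t_0}^1\frac{e^{-\Psi(1/t)/2}}{t\,\sqrt{-\det(I-M(1/t))}}\,dt .
\end{equation}

\emph{Step 1: factoring the determinant.} Let $P_1,P_2$ be the columns of $P$. With $M$ evaluated at $1/t$, the Sherman--Morrison formula gives
\[
-\det(I-M)=(M_{11}-1)(1-k(t)),\qquad
k(t)=M_{22}+\frac{M_{12}^2}{1-M_{11}}=P_2^t(tI+B-P_1P_1^t)^{-1}P_2 .
\]
The matrix $B-P_1P_1^t$ has at most one negative eigenvalue. Since $M_{11}(1)=1$, the vector $(I+B)^{-1}P_1$ is an eigenvector with eigenvalue $-1$. It is orthogonal to $P_2$ because $M_{12}(1)=0$. Thus $k(t)$ is a nonnegative combination of functions $1/(t+\mu)$ with $\mu\ge0$. It follows that $\lambda/k(t)$ is positive and concave on $(0,\infty)$.

Put $\eta_1=E_{11}$ and $\eta_2=\det E/E_{11}$, both in $(0,1]$. Expanding $M$ at $1$ shows that $\lambda/k$ has value $1$ and derivative $\eta_2$ at $t=1$. Let $\widetilde\eta$ be the slope of its chord over $[t_0,1]$, taking the limit at the left end if $t_0=0$. Concavity and positivity give $\eta_2\le\widetilde\eta\le1$.

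Write $x=1-t$, with $t\in(t_0,1)$. Jensen's inequality in \eqref{eq:spec} gives $M_{11}\ge1/(1-\eta_1x)>1$. Since $\det(I-M)<0$ on this interval, we have $k<1$ there. So $\lambda/k(t)\ge1-\widetilde\eta x>\lambda$, and consequently
\begin{equation}\label{eq:detbound}
\{-\det(I-M(1/t))\}^{-1/2}\le\Big(\frac{1-\eta_1x}{\eta_1x}\Big)^{1/2}g(\widetilde\eta x).
\end{equation}

\emph{Step 2: comparing $\eta$ with $\eta_1$ and $\eta_2$.} We have $\log\eta=(\kappa_1-\kappa_2)(\log E)_{11}+\kappa_2\log\det E$, with $(\log E)_{11}\le\log\eta_1$ and $\kappa_1\ge\frac12\ge\kappa_2$. Hence
\begin{equation}\label{eq:eta}
\eta\le\eta_1^{\kappa_1}\eta_2^{\kappa_2}\le\eta_1^{1/2}.
\end{equation}
In particular $\eta\le(2+\eta_1)/3$. With $v=1-\eta x$, the inequality of arithmetic and geometric means then gives $t^2(1-\eta_1x)\le v^3$.

\emph{Step 3: conclusion.} Apply Lemma \ref{lem:gain} with the exponent $2<\gamma$. Together with \eqref{eq:detbound} and Step 2, it bounds the integrand of \eqref{eq:int} by $\eta^2(\eta_1x)^{-1/2}h(\eta x)g(\widetilde\eta x)$. Substituting $y=\eta x$ yields
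\[
\P(\cQ_G>0)\le\eta^{3/2}\eta_1^{-1/2}J(\tau),\qquad\tau=\widetilde\eta/\eta\in[\eta_2,1/\eta].
\]
Now use Lemma \ref{lem:J} and \eqref{eq:eta}. If $\tau\ge1$, the right side is at most $\alpha\eta\eta_1^{-1/2}\le\alpha$. If $\tau\le1$, it is at most $\alpha\eta^{3/2}\eta_1^{-1/2}\eta_2^{-3\kappa_2/2}\le\alpha\eta_1^{(3\kappa_1-1)/2}\le\alpha$. This proves \eqref{eq:claim}.

It remains to verify \eqref{eq:cond} for $\nu\ge9$ and $\alpha\le10^{-3}$. Both $q_{\nu,\alpha}$ and $24\nu/(3\nu-16)$ decrease in $\nu$. On $[9,11]$, $[11,17]$, $[17,60]$ and $[60,\infty)$, the latter is at most $19.64$, $15.53$, $11.66$ and $8.79$. By tables of Student's distribution, $q_{\nu,0.001}$ is at least $19.68$, $15.72$, $11.97$ and $10.82$ on these intervals.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Take singleton families, let $\bD$ consist of the genotype indicators, and put $\ell_i=1/n_{X_i}$. Then \eqref{eq:lev} holds, because its left side is constant within each genotype. Also, \eqref{eq:K} is the matrix of Section \ref{sec:main}. The inequality follows from Theorem \ref{th:cov}.

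Let $b\in(0,4)$. The points $\Phi(0),\Phi(1),\Phi(2)$ are not collinear, so none of them equals $\bar\Phi$. Let $j$ be a rarest genotype. Give its carriers standard normal errors, with sample mean $\bar\varepsilon$, and give everyone else zero errors. Then $\widehat K$ has rank one, and $T/\tr\widehat K=n_j\bar\varepsilon^2/s_j^2$ has the $F(1,\nu)$ distribution. So $\widehat p$ is exactly uniform. Since $q_{\nu,\alpha}$ is strictly decreasing in $\nu$, any larger number of degrees of freedom gives a size above $\alpha$. By continuity, this configuration is a limit of configurations with positive variances.
\end{proof}

\subsection{Any number of features}

\begin{proof}[Proof of Theorem \ref{th:rank}]
Put $R_0=R(q)\ge\min(q,\nu)/2$. By the choice of $\alpha_r$ and $\nu_r$, we can make $R_0$ larger than any given constant. Below, $C$ denotes positive constants that depend only on $r$. We prove \eqref{eq:claim}, using Lemma \ref{lem:fix} with $\theta=1-1/R_0$.

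Write $R_1=R(c)$ and $\widetilde\lambda_i=\lambda_i/(1-\lambda_i)\le\widetilde\lambda_1=R_0-1$. By \eqref{eq:elast} with $r=1$, the function $u\mapsto\P(u\chi_1^2\ge V)$ is convex on $[0,1/q]$, and it vanishes at zero. Hence
\[
\P(\chi^2_r\ge r^2qV)\le r\,\P(\chi_1^2\ge rqV)\le\alpha .
\]
So $\theta q\le c\le r^2q$, and $R_0/2\le R_1\le r^2R_0$.

The transforms $\E e^{s\cQ/2}$ of $\cQ_G$ and of the reference form $\sum_i\lambda_iQ_i^2-cV$ are
\[
\cL(s)=e^{-\Psi(s)/2}\det(I-M(s))^{-1/2},\qquad \cL_0(s)=(1+as)^{-\nu/2}\det(I-s\Lambda)^{-1/2}.
\]
Both are finite at $s=1$, because $\theta<1$. Put $\Delta=\Psi(1)-\nu\log(1+a)$. By Lemma \ref{lem:gain},
\begin{equation}\label{eq:Delta}
\cL(1)=e^{-\Delta/2}\cL_0(1),\qquad\Delta\ge\tfrac12R_1\log(1/\eta)\ge0 .
\end{equation}

\emph{Step 1: the reference form.} We claim that
\begin{equation}\label{eq:ref}
\alpha\ge\frac{\cL_0(1)}{CR_1},\qquad\kappa_i\ge\frac{\widetilde\lambda_i}{CR_1}.
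\end{equation}
Let $g_0$ be the density of $\sum_j\widetilde\lambda_jQ_j^2$. Let $g_i$ be the density obtained when $Q_i^2$ is replaced by a $\chi^2_3$ variable, which is its size-biased version. Exponential tilting turns $\lambda_j$ into $\widetilde\lambda_j$ and $cV$ into $R_1V$. It gives
\[
\alpha=\cL_0(1)\,\E\int_0^\infty e^{-u/2}g_0(R_1V+u)\,du,\qquad
\kappa_i=\frac{\widetilde\lambda_i\,\E g_i(R_1V)}{\E[R_1V\,g_0(R_1V)]}.
\]
We have $xg_0(x)\le C$, because $g_0$ is a scale mixture of $\chi^2_r$ densities. Next, $g_0,\dots,g_r$ are at least $1/(CR_1)$ on $[R_1/2,3R_1]$. Indeed, the terms with $j\ge2$ sum to at most $R_1/4$ with probability at least $1/C$, and the density of the first term is at least $1/(CR_1)$ on $[R_1/4,3R_1]$. Finally, $\P(\frac12\le V\le2)\ge\frac12$ by Chebyshev's inequality. This proves \eqref{eq:ref}.

\emph{Step 2: the contour.} Let $s=1+z$ with $z=\rho e^{\pm i\pi/4}$ and $\rho\ge0$. Put $\varphi=\cL(s)/\cL(1)$ and $\varphi_0=\cL_0(s)/\cL_0(1)$. Then $\varphi$ is the product of the factors $\{1-zx/(1-x)\}^{-1/2}$ over the eigenvalues $x$ of $A$.

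Each of the at most $r$ positive eigenvalues contributes at most $2^{1/4}$ in modulus. A negative eigenvalue $-\mu'$ contributes at most $(1+\rho/\sqrt2)^{-y'/2}$, where $y'=\mu'/(1+\mu')\in(0,1)$. By interlacing and Lemma \ref{lem:df}, $\sum y'\ge\Psi'(1)-r\ge R_1-r$. The same argument applies to $\varphi_0$, since $\nu a/(1+a)=R_1$. Thus
\begin{equation}\label{eq:env}
|\varphi|+|\varphi_0|\le C(1+\rho/\sqrt2)^{-(R_1-r)/2}.
\end{equation}
The inversion formula expresses $\P(\cQ_G>0)$ as $(2\pi i)^{-1}\int\cL(s)\,ds/s$ over the line $\operatorname{Re}s=1$, and expresses $\alpha$ in the same way through $\cL_0$. The transforms are analytic off the real axis and are $O(|s|^{-1/2})$ between this line and our two rays. We may therefore integrate over the rays instead.

\emph{Step 3: the change in $\Psi$.} Let $d(s)=\Psi'(s)-c/(1+as)$. For $0<s\le1$, \eqref{eq:spec} gives $M(s)\succeq s\Lambda$. So $d\ge0$ there by Lemma \ref{lem:df}, and $\int_0^1d=\Delta$. The function $w(s)=d(s)(1+as)^2/(1+a)^2$ satisfies
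\[
w''(s)=\frac2{(1+a)^2}\sum_l\frac{\mu_l(\mu_l-a)^2}{(1+s\mu_l)^3}.
\]
On $[\frac12,1]$ we thus have $w\ge0$, $\int w\le\Delta$ and $w''(1)\le w''\le8w''(1)$. If $s_*$ minimizes $w$ on this interval, then $w(s)\ge w''(1)(s-s_*)^2/2$, so $w''(1)\le C\Delta$. The tangent to $w$ at $1$ then has $L^1$ norm at most $C\Delta$ on $[\frac12,1]$, so $|w(1)|+|w'(1)|\le C\Delta$.

On the rays, $|w''(s)|\le w''(1)$ and $|1+as|\ge1+a$. Hence $|d(s)|\le C\Delta(1+\rho)^2$, and
\begin{equation}\label{eq:dPsi}
|\Psi(s)-\nu\log(1+as)-\Delta|\le C\Delta\rho(1+\rho)^2 .
\end{equation}

\emph{Step 4: the change in the determinant.} By \eqref{eq:spec}, $\det(I-M(s))=\det(I-s\Lambda)\det(I+\Upsilon)$, where
\[
\Upsilon=sz\sum_l\frac{y_l}{1+zy_l}\,\widetilde o_l\widetilde o_l^{\,t},\qquad\widetilde o_l=(I-s\Lambda)^{-1/2}\Lambda^{1/2}o_l .
\]
On the rays, $|1+zy_l|\ge1$ and $|1-s\lambda_i|\ge(1-\lambda_i)/\sqrt2$. Using \eqref{eq:ref}, the inequality $I-E\preceq-\log E$, and \eqref{eq:Delta}, we bound the trace norm:
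\begin{equation}\label{eq:dM}
\|\Upsilon\|_1\le\sqrt2\,|s|\rho\sum_i\widetilde\lambda_i(1-E_{ii})\le C|s|\rho\,R_1\log(1/\eta)\le C\Delta\rho(1+\rho).
\end{equation}

\emph{Step 5: conclusion.} Let $\epsilon(\rho)=C\Delta\rho(1+\rho)^2$ bound both \eqref{eq:dPsi} and \eqref{eq:dM}. If $\epsilon(\rho)\le\frac12$, the same holds along the whole segment from $1$ to $s$. The principal branch of $\log\det(I+\Upsilon)$ then applies, and $|\varphi/\varphi_0-1|\le C\epsilon(\rho)$. If $\epsilon(\rho)>\frac12$, we use the triangle inequality. In both cases $|\varphi-\varphi_0|\le C\epsilon(\rho)(|\varphi|+|\varphi_0|)$. By \eqref{eq:env},
\[
\Big|\frac{\P(\cQ_G>0)}{\cL(1)}-\frac\alpha{\cL_0(1)}\Big|\le C\Delta\int_0^\infty\frac{\rho(1+\rho)^2\,d\rho}{(1+\rho/\sqrt2)^{(R_1-r)/2}}\le\frac{C\Delta}{R_1^2}.
\]
Together with \eqref{eq:Delta} and \eqref{eq:ref}, this gives
\[
\P(\cQ_G>0)\le\alpha\,e^{-\Delta/2}\,(1+C\Delta/R_1).
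\]
The right side is at most $\alpha$ once $R_1\ge2C$.
\end{proof}

\subsection{Comparison with the pooled test}

\begin{proof}[Proof of Proposition \ref{prop:fail}]
Let $X$ follow Hardy--Weinberg proportions. Let $\operatorname{Var}(Y|X)$ be $1$ for $X=1$ and $0$ otherwise. By the central limit theorem, $T/\widehat\sigma^2$ converges in law to $|\Phi(1)-\E\Phi(X)|^2\chi_1^2$. The critical value of $p_0$ converges to the upper $\alpha$-quantile of $\lambda_1Q_1^2+\lambda_2Q_2^2$, where the $\lambda_j$ are the eigenvalues of $\operatorname{Cov}\Phi(X)$. As the minor allele frequency tends to zero, these eigenvalues tend to zero, while $|\Phi(1)-\E\Phi(X)|^2\to2$. The limiting rejection probability thus tends to one. By continuity, the zero variances may be replaced by small positive ones.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:equiv}]
The columns of the matrix with rows $\operatorname{vec}(C_i)^t$ are evaluations of polynomials of degree at most two in $(Z_i,\Phi(X_i))$. Choose a basis of these polynomials that is orthonormal in $L^2$. Boundedness and the law of large numbers then give $\ell=O_P(1/n)$, so $1/\nu=O_P(1/n)$.

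Let $\sigma^2$ be the error variance, and let $K\succ0$ be the probability limit of $K_0$. The vector $(\mu_n(X_i))_i$ lies in the column space of $\bD$, so it does not affect the residuals $\widehat\varepsilon_i$. By the central limit theorem, both $\widehat K$ and $\widehat\sigma^2K_0$ equal $\sigma^2K+O_P(n^{-1/2})$. Moreover, $T=O_P(1+n\max_j\mu_n(j)^2)=o_P(\sqrt n)$. Hence the integrands in \eqref{eq:p0} and \eqref{eq:craig}, written as functions of $\omega$ in a common basis, both equal
\[
\exp\Big\{-\frac{T}{2\sigma^2\omega^tK\omega}+O_P\Big(\frac T{\sqrt n}+\frac{T^2}n\Big)\Big\}
\]
uniformly in $\omega$. The remainder is $o_P(1)$, and averaging over $\omega$ completes the proof.
\end{proof}

\end{document}
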